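\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,array,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\newcommand{\card}[1]{\textsl{#1}}
\newcommand{\ygo}{\emph{Yu-Gi-Oh! TCG}}

\begin{document}

\begin{abstract}
Churchill, Biderman and Herrick proved that the outcome of a game of \emph{Magic: The Gathering} is undecidable even when all remaining moves are forced. We prove the corresponding theorem for \emph{Yu-Gi-Oh! Trading Card Game}. Two fixed 40-card decks can reach positions in which nobody can play a card, every attack and its target are compulsory, and the first player wins if and only if a given Turing machine halts. Only the order of some mandatory effects and an end-of-turn discard are left to the players, and neither affects the outcome. We assume that there is no time limit and that nobody concedes. The card effects and rulings that we use are listed explicitly; the main ruling is that a monster which must attack obliges its controller to enter the Battle Phase. Since the field has bounded size, the program is stored in the binary digits of a few ATK, DEF and Life Point values. The input is the ATK of a single monster.
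\end{abstract}

\title[Yu-Gi-Oh! TCG is Turing complete under forced play]{Yu-Gi-Oh! TCG is Turing complete under forced play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\noindent Churchill, Biderman and Herrick \cite{CBH} built positions of \emph{Magic: The Gathering} in which the cards run a Turing machine while the players have nothing to decide. Thus the rules themselves compute, and it is undecidable who wins a game whose strategic part is already over. Biderman \cite{Bid} extended the construction and asked whether similar results hold for other card games, \ygo{} among them.

\noindent Nicolosi, Pisciotta and Bresolin \cite{NPB} began the study of \ygo. They observed that the game seems to lack the automatism on which \cite{CBH} relies, and for this reason they studied a different problem. They proved that deciding whether a \emph{given computable strategy} wins from a given position is undecidable, and in fact $\Pi^1_1$-complete. In their reductions the cards store numbers, and the computation is done by the strategy. This leaves the following open.

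\begin{question}\label{q}
Can the cards of \ygo{} run an arbitrary computation with no help from the players?
\end{question}

\noindent We show that they can. For comparison, the universal machine of Dalaklis and Fields \cite{DF} in \emph{Riftbound} is operated by a player, and they leave the forced version open. The simulation of Kuptsov and Khaziev \cite{KK} in \emph{UNO} uses an infinite deck.

\noindent As in \cite{NPB}, a \emph{legal run} is a finite sequence of configurations obtained by legal moves from the start of a game. It may involve cooperation and lucky shuffles. We call a configuration \emph{automatic} if, however the game continues, no player can ever Summon or Set a card, activate a card or an optional effect, change a battle position, or choose whether or what to attack. Two choices remain: the order of mandatory effects that fall in the same phase, and the card discarded to meet the hand size limit.

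\noindent \textbf{Assumptions.} All our statements about the game are made under the following assumptions. There is no time limit, numbers are not capped, and nobody concedes. The game follows the Rulebook \cite{Kon}, the cards have the effects paraphrased in Section~\ref{secMain}, and we use three rulings.
\begin{itemize}
\item[(R1)] A player who controls a monster that must attack, and is able to, has to enter the Battle Phase and attack with it.
\item[(R2)] A mandatory effect of the form ``if this card is sent to the Graveyard'' also applies when the card is discarded for the hand size limit.
\item[(R3)] A change of ATK or DEF with no stated duration lasts while the monster stays face-up on the field. Continuous gains and losses are added to the result, and a negative total counts as $0$.
\end{itemize}
We do not use the conjecture of \cite{NPB} that the whole game is transition-computable.

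\begin{theorem}\label{main}
Under the assumptions above, there are two 40-card decks with the following property. Given a computably enumerable set $W\subseteq\omega$, one can compute a number $a$ and, uniformly in $e\in\omega$, a legal run $\mathbf C_e$ with these decks such that:
\begin{enumerate}
\item $\mathbf C_e$ ends in an automatic configuration;
\item if $e\in W$, every continuation of $\mathbf C_e$ is won by Player~1;
\item if $e\notin W$, every continuation of $\mathbf C_e$ is infinite.
\end{enumerate}
The final configurations all have the same cards in the same places, the same Life Points and the same ATK and DEF values, except that one monster has ATK $a+900\cdot2^e$.
\end{theorem}

\noindent Since the players have no influence on these games, the theorem applies to several notions of winning at once.

\begin{corollary}\label{corHard}
Under the same assumptions, each of the following properties of a legal run is $\Sigma^0_1$-hard, even for runs that end in an automatic configuration:
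\begin{enumerate}
\item Player~1 wins every continuation;
\item Player~1 has a winning strategy;
\item Player~1 wins some continuation;
\item $S$ is winning, where $S$ is any fixed strategy that prescribes a move whenever Player~1 has to make one.
\end{enumerate}
\end{corollary}

\noindent Item (4) strengthens \cite[Theorem 1.1]{NPB}, where the strategy varies with the machine. We also obtain an incompleteness phenomenon.

\begin{corollary}\label{corGodel}
Under the same assumptions, let $\mathsf T$ be a consistent, computably axiomatized theory containing Peano Arithmetic. Some legal run ends in an automatic configuration from which the game never ends, although $\mathsf T$ does not prove this.
\end{corollary}

\noindent The main obstacle is space. In \cite{CBH} each instruction of the machine has its own creature, whereas in \ygo{} at most twelve monsters fit on the field, and most card effects involve only printed constants. We therefore use the field to iterate one very simple map: a number is doubled or decreased according to two thresholds, and it receives a small correction when one of two counters vanishes. We then prove that five rational parameters and a starting point suffice to make this map simulate any program.

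\noindent Computing on digit expansions with piecewise affine maps is a classical idea \cite{KCG}. The closest result we know is that of Tang, Zhang and Xia \cite{TZX}, who encode polynomial-space computations in a constant number of affine maps on one register. There the sequence of maps is freely chosen, and their number depends on a fixed underlying machine. Here the dynamics must be deterministic, with the three branches that the cards provide. We also use two-counter machines and the simulation of finite automata by threshold gates (see \cite{Min} for both). The use of \card{Localized Tornado} to recycle cards comes from \cite{NPB}. Avoiding a deck out by discarding a card that returns to the Deck is player folklore.

\smallskip

\noindent The paper is organized as follows. Section~\ref{secMain} describes the board and how to reach it. Section~\ref{secPlay} shows that the game then plays itself. Section~\ref{secUnd} proves the results above from a proposition about the iterated map, which is proved in the appendix.

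\section{The main construction}\label{secMain}

We first define the map that the cards will iterate.

\begin{definition}\label{defMap}
A \emph{program} is a tuple $\pi=(\theta_1,\theta_2,\varepsilon,\varphi_1,\varphi_2)$ of rational numbers with
\[
0<\theta_1<1,\qquad \tfrac32<\theta_2<2,\qquad 0<2\varphi_j\le\varepsilon\le\tfrac1{100}\quad(j=1,2).
\]
It defines a map $\Phi_\pi$ on $\mathbb Q\times\mathbb Z^2$ in two steps. First, $(x,y_1,y_2)$ is replaced by
\[
\begin{array}{lll}
\textup{(I)} & (2x,\ y_1-1,\ y_2-1) & \text{if } x\le\theta_1,\\
\textup{(II)} & (x-1,\ y_1+4,\ y_2+1) & \text{if } \theta_1<x\le\theta_2,\\
\textup{(III)} & (x-1-\varepsilon,\ y_1-1,\ y_2+2) & \text{if } \theta_2<x.
\end{array}
\]
Then the first coordinate is \emph{corrected}: we add $\varphi_1$ if the new $y_1$ is $0$, and subtract $\varphi_2$ if the new $y_2$ is $0$.
\end{definition}

\subsection{The board}

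Table~\ref{tabCards} paraphrases the effects of the cards in the final position. All the effects listed are continuous or mandatory. The cards marked $\dagger$ have a further effect concerning their own destruction, which will never come into play. \card{Dinomorphia Kentregina} also has an optional effect that needs a ``Dinomorphia'' Trap in the Graveyard, and our decks contain none. We write LP for Life Points and GY for Graveyard, and we shorten card names.

\begin{table}[ht]
\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{3.9cm}|p{7.8cm}|}
\hline
\textbf{Card} & \textbf{Effect (``you'' is its controller)}\\ \hline
\card{Morphtronic Magnen} & In Attack Position, it can attack only the opponent's face-up monster with the highest ATK.\\ \hline
\card{Ancient Sacred Wyvern}$^\dagger$ & Its ATK is $2100$ plus your LP minus the opponent's LP.\\ \hline
\card{Naturia Beans}$^\dagger$ & When it is chosen as an attack target, the opponent takes $500$ damage.\\ \hline
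\card{Pandaborg}$^\dagger$ & None needed. It is a Psychic Effect Monster.\\ \hline
\card{Bowganian} & In your Standby Phase, the opponent takes $600$ damage.\\ \hline
\card{Legendary Fiend} & In your Standby Phase, it gains $700$ ATK.\\ \hline
\card{Beelze of the Diabolic Dragons}$^\dagger$ & If you take damage from an opponent's card effect, or from a battle involving it, it gains that much ATK.\\ \hline
\card{Dinomorphia Kentregina}$^\dagger$ & It loses ATK equal to your LP. Its printed ATK is $4000$.\\ \hline
\card{Battle Ox}, \card{Mystical Elf} & None.\\ \hline
\card{Kiseitai} & If attacked while face-down, it becomes an Equip Card on the attacker, with no damage calculation. In each of the opponent's Standby Phases, you then gain LP equal to half the ATK of that monster.\\ \hline
\card{Psychic Sword} & While your LP are lower than the opponent's, the equipped Psychic gains the difference as ATK, up to $2000$.\\ \hline
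\card{Gravity Axe -- Grarl} & The equipped monster gains $500$ ATK. The opponent's monsters cannot change battle position.\\ \hline
\card{Mist Body} & The equipped monster cannot be destroyed by battle.\\ \hline
\card{Paralyzing Potion} & The equipped non-Machine monster cannot attack.\\ \hline
\card{Dimension Guardian} & One Attack Position monster of yours cannot be destroyed by battle or by effects (Continuous Trap).\\ \hline
\card{Savage Colosseum} & Attack Position monsters must attack if able. After an attack, the attacker's controller gains $300$ LP. In the End Phase, the turn player's Attack Position monsters that did not attack are destroyed (Field Spell).\\ \hline
\card{Sword of Deep-Seated}, \card{Cockroach Knight}, \card{Outstanding Dog Marron} & If sent to the GY, it returns to the Deck. The first is an Equip Spell, the others are monsters of Level $3$ and $1$.\\ \hline
\end{tabular}
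\caption{The cards in the final position}\label{tabCards}
\end{table}

Fix a program $\pi$ and a positive integer $D$ such that $D$, $D\theta_1$, $D\theta_2$, $D\varepsilon$, $D\varphi_1$ and $D\varphi_2$ are multiples of $10^4$. Put
\[
u=D\varepsilon,\qquad A=D(\theta_2-\theta_1),\qquad M=D(1+\theta_2)-2u+2100.
\]
Then $10^4\le u\le D/100$, $A>D/2$ and $M<3D$. Let $L_i$ denote the LP of Player~$i$.

The monsters on \emph{the board} are given in Table~\ref{tabBoard}. All are face-up. \card{Wyvern} and \card{Beelze} are in the Extra Monster Zones, and the others fill the ten Main Monster Zones. A number in brackets tells which player controls a Spell, Trap or Equip Card. These cards fill the five Spell \& Trap Zones of each player. Blank DEF values are irrelevant.

\begin{table}[ht]
\footnotesize
\begin{tabular}{|l|c|l|l|>{\raggedright\arraybackslash}p{3.1cm}|}
\hline
\textbf{Monster} & \textbf{Pos.} & \textbf{ATK} & \textbf{DEF} & \textbf{Attached cards}\\ \hline
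\multicolumn{5}{|c|}{Player 1}\\ \hline
\card{Magnen} & Att. & $800$ & & \\
\card{Wyvern} & Att. & $\max(0,2100+L_1-L_2)$ & & \card{Dimension Guardian}~[1], \card{Paralyzing Potion}~[2]\\
\card{Beans} & Def. & $A$ & $M+2u-500$ & \\
\card{Pandaborg} & Def. & $A-1000+{}$bonus & $M+3u$ & \card{Psychic Sword}~[1]\\
\card{Battle Ox} & Def. & $2u+600$ & & \card{Kiseitai}~[2]\\
\card{Bowganian} & Def. & $1800$ & & \card{Grarl}~[1]\\ \hline
\multicolumn{5}{|c|}{Player 2}\\ \hline
\card{Magnen} & Att. & $M$ & & \card{Mist Body}~[2]\\
\card{Fiend} & Def. & $a_F$ & $900$ & \\
\card{Beelze} & Def. & $a_B$ & $900+D\varphi_1$ & \\
\card{Kentregina} & Def. & $\max(0,100D+2D\varphi_2-L_2)$ & & \card{Kiseitai}~[1]\\
\card{Battle Ox} & Def. & $2D-2u-400$ & & \card{Kiseitai}~[1]\\
\card{Mystical Elf} & Def. & $1300$ & & \card{Grarl}~[2], \card{Mist Body}~[2]\\ \hline
\end{tabular}
\caption{The board; the bonus is that of \card{Psychic Sword}}\label{tabBoard}
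\end{table}

In addition, Player~2 controls \card{Savage Colosseum}. The hand and Deck of each player together consist of seven \emph{returning cards}: three \card{Sword of Deep-Seated}, three \card{Cockroach Knight} and one \card{Outstanding Dog Marron}. Outside that player's turn, six are in the hand and one is in the Deck. The Extra Decks are empty, and no card that is banished or in a GY has an effect usable there.

The four numbers $L_1,L_2,a_F,a_B$ will vary.

\begin{definition}
Let $y_1,y_2\in\mathbb Z$, and let $Dx$ be a multiple of $10^4$. The board \emph{displays} $(x,y_1,y_2)$ if it is Main Phase~1 of Player~2, $a_B\ge200D$, and
\[
L_2-L_1=D(x-\theta_2),\qquad a_F-a_B=650-100y_1,\qquad L_2=100D-uy_2.
\]
\end{definition}

\subsection{How to set the board}

Table~\ref{tabDecks} lists the decks. To our knowledge, none of their cards is Forbidden, Limited or Semi-Limited.

\begin{table}[ht]
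\small
\begin{tabular}{|l|p{9.6cm}|}
\hline
Both (29) & the seven returning cards, \card{Magnen}, \card{Battle Ox}, \card{Grarl}, \card{Basic Insect}, \card{Giant Soldier of Stone}, 2 \card{Localized Tornado}, \card{Phantom Knights' Wing}, \card{The Phantom Knights of Shadow Veil}, \card{Red Medicine}, \card{Mooyan Curry}, \card{Soul Release}, and ten other Normal Monsters\\ \hline
Player 1 (11) & \card{Beans}, \card{Pandaborg}, \card{Bowganian}, 2 \card{Kiseitai}, \card{Psychic Sword}, \card{Dimension Guardian}, \card{Galaxy Serpent}, \card{Blackwing -- Gale the Whirlwind}, \card{Inverse Universe}, \card{Compulsory Evacuation Device}. Extra Deck: \card{Wyvern}\\ \hline
Player 2 (11) & \card{Fiend}, \card{Mystical Elf}, \card{Kiseitai}, \card{Paralyzing Potion}, 2 \card{Mist Body}, \card{Savage Colosseum}, \card{Genex Controller}, \card{Dinomorphia Therizia}, \card{Dinomorphia Diplos}, \card{Polymerization}. Extra Deck: \card{Beelze}, \card{Kentregina}\\ \hline
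\end{tabular}
\caption{The two decks}\label{tabDecks}
\end{table}

\begin{lemma}\label{lemLegal}
Let $0<x<1$ with $Dx$ a multiple of $10^4$, and let $y_1\le0$ and $y_2\le-100$. From $\pi,D,x,y_1,y_2$ one can compute a legal run that ends with the board displaying $(x,y_1,y_2)$ and $a_B=200D$.
\end{lemma}

\begin{proof}
We may choose the moves of both players and the result of every shuffle. \card{Localized Tornado} shuffles its user's hand and GY into the Deck. Each copy puts the other back, so a player can wait for any number of turns, and can draw and use any of their cards that is not on the field as often as we like.

\card{Wing} raises the ATK of a monster by $500$, and \card{Shadow Veil} raises its ATK and DEF by $300$. So an ATK can be raised by any multiple of $100$ that is at least $800$, while the DEF rises by at most $1200$. \card{Red Medicine} and \card{Mooyan Curry} give $500$ and $200$ LP, so LP can be raised by any multiple of $100$ that is at least $400$. We proceed in three stages. The values of $L_1,L_2,a_B,a_F$ to be reached before the third are specified at the end.

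\emph{Stage 1.}
\begin{itemize}
\item Player~1 Summons \card{Beans} and \card{Pandaborg}. The latter attacks directly three times, which leaves Player~2 with $2900$ LP.
\item Player~2 Synchro Summons \card{Beelze} from \card{Genex Controller}, \card{Giant Soldier of Stone} and \card{Basic Insect} (Levels $3+3+2$).
\item The ATK of each of these three monsters is raised to the DEF required by Table~\ref{tabBoard}. Then \card{Inverse Universe} exchanges the ATK and DEF of all face-up Effect Monsters.
\item Player~1 Synchro Summons \card{Wyvern} from \card{Galaxy Serpent}, \card{Giant Soldier of Stone} and \card{Basic Insect} ($2+3+2$). Player~2 Fusion Summons \card{Kentregina} from \card{Therizia} and \card{Diplos}. Both Summon \card{Magnen} and \card{Battle Ox}.
\item The ATK values are raised as required. In particular \card{Kentregina}, whose ATK is positive because $L_2<4000$, gains $100D+2D\varphi_2-4000$. After that, both LP totals are raised.
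\end{itemize}

\emph{Stage 2.} Player~2 Tributes a Normal Monster to Summon \card{Fiend}, which has ATK $1500$ and DEF $1800$. In the next turn Player~1 Summons \card{Gale}, whose effect halves these values to $750$ and $900$. \card{Compulsory Evacuation Device} later returns \card{Gale} to the hand. By waiting and using \card{Wing} at most six times, the ATK of \card{Fiend} can be brought to any number above $10^6$ that is congruent to $50$ modulo $100$. No other value changes. The stage ends with both players using \card{Localized Tornado}, which leaves Decks of $35$ and $36$ cards.

\emph{Stage 3.} The players draw through their Decks in a fixed order, in fewer than $40$ turns each, and do the following.
\begin{itemize}
\item Each \card{Kiseitai} is Set in its owner's free Monster Zone and attacked by the monster that it has to equip. Then \card{Bowganian} and \card{Mystical Elf} are Summoned, and all monsters are put in the required battle positions.
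\item Cards that are no longer needed are discarded for the hand size limit. \card{Wing} and \card{Shadow Veil}, which have effects in the GY, are discarded first and banished with \card{Soul Release}.
\item The remaining Spells and Traps of Table~\ref{tabBoard} are activated.
\item The returning cards are drawn last, and they push the last unneeded cards out of the hand. Player~1 finishes first and from then on discards a returning card each turn. Player~2 draws \card{Savage Colosseum} after the sixth returning card, and the run ends with its activation.
\end{itemize}

The moves of Stage~3 do not depend on the numerical data. They change $L_2$, $a_B$ and $a_F$ by known multiples of $100$. In this stage Player~2 gains at most $u+300<2u$ LP per turn and has to finish with at least $100D+100u$, so \card{Kentregina} has ATK $0$ throughout. Hence $L_1$ also changes by a known multiple of $100$, which is less than $40D$. We subtract these four changes from the desired final values. The results exceed $50D\ge5\cdot10^7$, and they are multiples of $100$ except for $a_F\equiv50$. So they can be reached in Stages 1 and~2.
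\end{proof}

\section{The game plays itself}\label{secPlay}

Let us list what a player could try to do on the board. The monsters in the hand cannot be Summoned or Set, since they take no Tributes and the Main Monster Zones are full. The Spells in the hand cannot be activated or Set, since the Spell \& Trap Zones are full. The Extra Deck is empty, no optional effect is available, and the opponent's \card{Grarl} freezes all battle positions.

In each Draw Phase the player draws the only card in the Deck and then holds seven. In the End Phase one of them must be discarded, and by (R2) it returns to the Deck, whichever it is. So nobody decks out.

The only monster of the player that can attack is \card{Magnen}. By \card{Savage Colosseum} and (R1) it must do so, and its target is the opposing monster with the highest ATK. \card{Wyvern} does not attack, but \card{Dimension Guardian} saves it in the End Phase.

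Therefore the game is automatic provided that no battle destroys a monster and that the highest ATK is unique at each attack. We check both conditions in the next two proofs.

\subsection{How a round is played}

A \emph{round} lasts from Main Phase~1 of Player~2 to Main Phase~1 of that player's next turn.

\begin{lemma}\label{lemRound}
Suppose that the board displays $(x,y_1,y_2)$ with $0\le x<2$. Let $(x',y_1',y_2')=\Phi_\pi(x,y_1,y_2)$, and suppose that $y_1,y_2,y_1',y_2'\le0$. Then in the next round both attack targets are forced, no monster is destroyed, nobody loses, and the board ends up displaying $(x',y_1',y_2')$.
\end{lemma}

\begin{proof}
\emph{Battle Phase of Player~2.} We have
\[
2100+L_1-L_2=A+2100+D(\theta_1-x),
\]
and $D(\theta_1-x)$ and $L_2-L_1$ are multiples of $10^4$. So the ATK of \card{Wyvern} is above $A$ if $x\le\theta_1$, and below $A$ otherwise. \card{Pandaborg} has ATK $A+1000$ if $x>\theta_2$, and $A-1000$ otherwise. \card{Beans} has ATK $A$, and the other three monsters have less. So the target is unique, and it is determined by the case of Definition~\ref{defMap}.
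\begin{itemize}
\item[(I)] \card{Wyvern} is attacked and survives. Player~1 takes damage
\begin{equation}\label{eqW}
M-(2100+L_1-L_2)=D(1+x)-2u.
\end{equation}
\item[(II)] \card{Beans} is attacked. Player~2 takes $500$ effect damage, so $a_B$ rises by $500$, and then takes $2u-500$ battle damage.
\item[(III)] \card{Pandaborg} is attacked. Player~2 takes $3u$ battle damage.
\end{itemize}
In (II) and (III) the DEF of the target exceeds $M$, so nothing is destroyed. In all cases Player~2 then gains $300$ LP.

\emph{Standby Phase of Player~1.} \card{Bowganian} deals $600$ damage, so $a_B$ rises by $600$, and Player~2 gains $u+300$ LP from \card{Kiseitai}. The order is irrelevant. So far $L_2$ has changed by $u$, $-u$ or $-2u$ in the three cases, and it does not change again in this round. Thus now
\[
L_2=100D-uy_2',\qquad a_B-a_F=100y_1'+50.
\]
Since $2D\varphi_2\le u$, \card{Kentregina} has ATK $2D\varphi_2$ if $y_2'=0$, and ATK $0$ otherwise.

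\emph{Battle Phase of Player~1.} \card{Fiend} and \card{Beelze} have ATK at least $200D$, and the other monsters of Player~2 have less than $3D$. If $y_1'<0$, the target is \card{Fiend} and Player~1 takes $100$ damage. If $y_1'=0$, the target is \card{Beelze} and Player~1 takes $100+D\varphi_1$. Nothing is destroyed, and Player~1 gains $300$ LP.

\emph{Standby Phase of Player~2.} \card{Fiend} gains $700$ ATK, which gives $a_F-a_B=650-100y_1'$. Player~1 gains $D-u-200$ LP from one \card{Kiseitai}, and $D\varphi_2$ from the other if $y_2'=0$. These effects do not influence each other.

Apart from \eqref{eqW} and the terms with $\varphi_1,\varphi_2$, Player~1 has gained $D-u$ LP. So, apart from the terms with $\varphi_1,\varphi_2$, the difference $L_2-L_1$ has changed by
\[
\begin{array}{ll}
\textup{(I)} & u-(D-u)+D(1+x)-2u=Dx,\\
\textup{(II)} & -u-(D-u)=-D,\\
\textup{(III)} & -2u-(D-u)=-D(1+\varepsilon).
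\end{array}
\]
The remaining terms are exactly the corrections, so $L_2-L_1=D(x'-\theta_2)$. Finally, both players begin the round with at least $99D$ LP and take less than $4D$ damage.
\end{proof}

\subsection{How the game ends}

\begin{lemma}\label{lemEnd}
Suppose that the board displays $(x,y_1,y_2)$ with $x<0$ and $y_1,y_2\le0$. Then all further attack targets are forced, no monster is destroyed, and Player~1 wins.
\end{lemma}

\begin{proof}
At the start of each later round, define $x$ by $L_2-L_1=D(x-\theta_2)$. Consider a round that starts with $x<0$, $a_F-a_B\ge650$ and $L_1>100D$, as the first one does.

Player~2 must attack \card{Wyvern}. Neither monster can be destroyed by battle. Whichever of them is stronger, the battle adds the quantity \eqref{eqW}, possibly negative, to $L_2-L_1$. Player~1 must attack \card{Fiend}, because at that moment $a_F-a_B\ge50$ and \card{Kentregina} has ATK less than $101D$.

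In this round Player~1 takes less than $D-2u+100$ damage, and gains between $D-u+100$ and $100D$ LP. The computation in Lemma~\ref{lemRound} shows that the new value of $x$ is at most $2x$, since any LP gained through \card{Kentregina} only lower it. Also $a_F-a_B$ grows by $100$. So the three conditions persist.

Hence $L_1$ stays positive and grows at most linearly, while $L_1-L_2$ grows exponentially. So $L_2$ reaches $0$.
\end{proof}

\begin{remark}
Ruling \textup{(R1)} is used only to make the attacks take place. If players were allowed to skip the Battle Phase in spite of \card{Savage Colosseum}, both lemmas would still describe every continuation in which nobody does so.
\end{remark}

\section{The outcome is undecidable}\label{secUnd}

It remains to program the map $\Phi_\pi$.

\begin{definition}
A \emph{two-counter machine} has finitely many states, among them an initial state $p_0$ and a halting state $h\ne p_0$. For each state $p\neq h$ and each $z\in\{0,1\}^2$ it has one \emph{transition} $(p,z,\delta,p')$, where $p'$ is a state, $\delta\in\{-1,0,1\}^2$, and $\delta_j\ge0$ if $z_j=1$. The \emph{zero pattern} of $(n_1,n_2)\in\omega^2$ is the $z$ such that $z_j=1$ exactly when $n_j=0$. In state $p$, with counters of zero pattern $z$, the machine adds $\delta$ to the counters and moves to $p'$.
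\end{definition}

By keeping two copies of each non-halting state and alternating between them, we always assume that $p'\ne p$.

\begin{fact}[Minsky {\cite[Chapter 14]{Min}}]\label{factM}
From an index of a computably enumerable set $W$ one can compute a two-counter machine which, started in $p_0$ with counters $(2^e,0)$, halts if and only if $e\in W$.
\end{fact}

\begin{proposition}\label{propMap}
From a two-counter machine one can compute a program $\pi$, a rational $x_0\in(0,1)$ and integers $\eta_1,\eta_2\ge100$ such that, for every $n\ge1$, the orbit of $(x_0,-\eta_1-9n,-\eta_2)$ under $\Phi_\pi$ behaves as follows.
\begin{enumerate}
\item If the machine does not halt on $(n,0)$, every point of the orbit satisfies $0<x<2$ and $y_1,y_2\le0$.
\item If it halts, the orbit reaches a point with $x<0$ and $y_1,y_2\le0$, and all earlier points satisfy the inequalities in \textup{(1)}.
\end{enumerate}
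\end{proposition}

\begin{proof}
See Appendix~\ref{secApp}.
\end{proof}

\subsection{The reduction of the halting problem}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Proposition~\ref{propMap} to the machine given by Fact~\ref{factM}. Choose $D$ as in Section~\ref{secMain}, and such that $Dx_0$ is also a multiple of $10^4$. Let $\mathbf C_e$ be the run given by Lemma~\ref{lemLegal} for the point $(x_0,-\eta_1-9\cdot2^e,-\eta_2)$. The only value on the final board that depends on $e$ is
\[
a_F=(200D+650+100\eta_1)+900\cdot2^e.
\]
By Lemma~\ref{lemRound}, in every continuation the board displays the successive points of the orbit. If $e\notin W$, this goes on forever. If $e\in W$, it goes on until Lemma~\ref{lemEnd} applies, and Player~1 wins. In both cases all attack targets are forced and no monster is destroyed, so the configuration is automatic.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corHard}]
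Let $W$ be the Halting Problem. Each of the four properties holds for $\mathbf C_e$ if and only if $e\in W$, and the map $e\mapsto\mathbf C_e$ is computable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corGodel}]
Again let $W$ be the Halting Problem. The moves described in Section~\ref{secPlay} are computable, so ``some continuation of $\mathbf C_e$ ends'' is a $\Sigma^0_1$ sentence, and $\mathsf T$ proves it whenever it is true. The set of $e$ for which $\mathsf T$ refutes it is computably enumerable and, by consistency, disjoint from $W$. The complement of $W$ is not computably enumerable, so some $e\notin W$ lies outside this set.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{propMap}}\label{secApp}

The map $\Phi_\pi$ reads the binary expansion of $x$ from left to right. A digit $0$ is consumed by a step (I), and a digit $1$ by a step (I) followed by (II) or (III). The threshold $\theta_2$ selects (III) when a long run of ones is coming. Subtracting $\varepsilon$ then modifies digits far to the right, where it can complete other long runs. These runs act as threshold gates, wired together by the digits of $\varepsilon$. The coordinates $y_1,y_2$ count the digits read, and the corrections write the results of the zero tests.

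We first write down the infinite word that should be read. Then we choose the parameters, and finally we check that the orbit does read this word.

Fix the machine and $n\ge1$. Let $k_*\le\infty$ be the number of steps that it makes on $(n,0)$, and let $\tau_k$, for $0\le k<k_*$, be the transitions used. For $k\le k_*$, let $(n_1(k),n_2(k))$ be the counters after $k$ steps and $z(k)$ their zero pattern. Put $z(k)=(0,0)$ for $k>k_*$. We write $[P]$ for $1$ if $P$ holds and for $0$ otherwise.

\subsection{The gates}

To each transition $\tau=(p,z,\delta,p')$ we assign
\[
10-9\delta_2\ \text{\emph{plain} gates}\qquad\text{and}\qquad 6+\delta_1+5\delta_2\ \text{\emph{light} gates}.
\]
We say that these gates have state $p$ and pattern $z$, and we single out one plain gate $g_\tau$ among them. There is also one \emph{halting} gate, of state $h$. Let $\mathcal E$ be the set of pairs $(g_\tau,g)$ such that $\tau$ leads to the state of $g$. The two members of such a pair are different, because $p'\ne p$. Let $F_k$ be the set of gates of $\tau_k$, with $F_k=\emptyset$ for $k\ge k_*$.

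Number the gates $1,\dots,G$. We use $J=30\cdot2^G$ \emph{cells}, numbered from $0$. Gate $g$ occupies cell $s_g=10(2^G+2^g)$, and the other cells are \emph{empty}. All the numbers $s_f+s_g-s_{g'}$ and $s_f+5$ lie in $[0,J)$, and the cells $s_f+5$ are empty. A sum of two powers of $2$ determines its summands, so
\begin{equation}\label{eqSidon}
s_f+s_g-s_{g'}=s_{g''}\ \text{ and }\ g\ne g'\quad\Longrightarrow\quad f=g'\ \text{ and }\ g=g''.
\end{equation}

Put $\sigma_1=1$ and $\sigma_2=-1$. We define integers $c_i,w_{1,i},w_{2,i}$ for each cell $i$. If $i$ holds a gate with pattern $z$, then $c_i=-1-z_1-z_2$ and $w_{j,i}=2z_j-1$. If $i$ holds the halting gate, then $c_i=-1$. Also $w_{j,0}=\sigma_j$. All other values are $0$.

Let $H_i(0)=[\text{cell $i$ holds a gate of state }p_0]$, and for $k\ge1$ let
\[
H_i(k)=\#\{(f,(g',g))\in F_{k-1}\times\mathcal E : s_f+s_g-s_{g'}=i\}.
\]
The \emph{load} of cell $i$ at time $k$ is
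\begin{equation}\label{eqLoad}
E_i(k)=c_i+H_i(k)+w_{1,i}z_1(k)+w_{2,i}z_2(k)-\#\{f\in F_k:s_f+5=i\}.
\end{equation}
The last term and the values $w_{j,0}$ serve only to give the parameters the right signs and sizes. Clearly $|E_i(k)|\le G^3+3$. A gate \emph{fires} at time $k$ if its cell has load $0$.

\begin{lemma}\label{lemGates}
The load of a gate is always in $\{-3,-2,-1,0\}$. A plain or light gate fires at time $k$ if and only if it belongs to $F_k$. The halting gate fires at time $k$ if and only if $k=k_*$.
\end{lemma}

\begin{proof}
For $k\ge1$, \eqref{eqSidon} shows that $H_{s_g}(k)$ counts the $f\in F_{k-1}$ with $(f,g)\in\mathcal E$. So, for every $k$, it is $1$ if $k\le k_*$ and the machine is in the state of $g$ after $k$ steps, and it is $0$ otherwise. The load of the halting gate is $H_{s_g}(k)-1$. The load of a gate with pattern $z$ is
\[
H_{s_g}(k)+[z_1(k)=z_1]+[z_2(k)=z_2]-3.\qedhere
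\]
\end{proof}

\subsection{The word}

Choose $q$ with $B=2^q>4(G^3+4)$, and put
\[
\lambda=2q+1,\qquad\mu=5\lambda,\qquad\ell=\mu+2q,\qquad\rho=2^{-\ell}.
\]
A cell with load $E$ is written as a word of length $\ell$. It consists of a header of $\mu$ digits followed by two numbers of $q$ binary digits each:
\[
\begin{array}{l|l|l|l}
\text{cell} & \text{header} & \text{first number} & \text{second number}\\ \hline
\text{empty} & 0^\mu & B/2+E & B/2-1-E\\
\text{plain gate} & 0^{\mu-\lambda+1}1^{\lambda-1} & B/2+E & B/2-1-E\\
\text{light gate} & 0^{\mu-\lambda+1}1^{\lambda-1} & B/2+E & B/4-1-E\\
\text{halting gate} & 0\,1^{\mu-1} & B/2+E & B/2-1-E
\end{array}
\]
Read as a binary integer, this word is $(B-1)E$ plus a constant that depends only on the kind of cell. Let $U_k$ be the concatenation of the $J$ cells with loads $E_i(k)$.

An occurrence of $1$ is \emph{marked} if it is the first digit of a factor $1^\lambda$. We give a digit the \emph{weight}
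\[
(-1,-1)\ \text{ if it is }0,\qquad(3,0)\ \text{ if it is an unmarked }1,\qquad(-2,1)\ \text{ if it is a marked }1.
\]
These are the changes of $(y_1,y_2)$ under (I), under (I) and (II), and under (I) and (III). The weight of a word is the sum of the weights of its digits. Its two coordinates are congruent modulo $3$.

Every cell begins with $0$, so runs of ones do not cross from one cell to the next. The two numbers have only $2q<\lambda$ digits together. In a gate, the first number begins with $10$ if the gate fires, and with $0$ otherwise. This gives the following description of the marks.
\begin{itemize}
\item An empty cell has no marks.
\item A plain or light gate has exactly one mark if it fires, at position $t_0=\mu-\lambda+2$ of the cell, and none otherwise.
\item The header of the halting gate starts a run of ones of length $\mu$ if the gate fires, and of length $\mu-1$ otherwise.
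\end{itemize}

\begin{lemma}\label{lemWeight}
There is $v\in\mathbb Z^2$, computable from the machine alone, such that $v_1\equiv v_2\pmod 3$ and $U_k$ has weight $v-9\delta$ for every $k<k_*$, where $\delta$ is the increment of $\tau_k$.
\end{lemma}

\begin{proof}
Except in a light gate, the two numbers add up to $B-1$, so together they have exactly $q$ ones, whatever the load. Consider a light gate. If it does not fire, its second number is $B/4+j$ with $0\le j\le2$, which has as many ones as $B/2+j$. If it fires, that number is $B/4-1$, which has one fewer than $B/2-1$.

So the firing of a plain gate turns an unmarked $1$ into a marked one, and changes the weight by $(-5,1)$. The firing of a light gate also turns an unmarked $1$ into a $0$, for a total change of $(-9,0)$. Nothing else affects the weight of $U_k$ when $k<k_*$. By Lemma~\ref{lemGates}, this weight is a constant plus
\[
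(10-9\delta_2)(-5,1)+(6+\delta_1+5\delta_2)(-9,0)=(-104,10)-9\delta.
\]
The congruence follows from the one for the weight of $U_0$.
\end{proof}

After each $U_k$ we place the same word
\[
V=(01)^\alpha\,(01^{4\lambda})^\beta\,(0001)^\gamma .
\]
Its three kinds of \emph{blocks} have weights $(2,-1)$, $(-3\lambda-6,3\lambda)$ and $(0,-3)$. Take $\beta\equiv v_1\pmod2$ and
\[
\alpha=\frac{(3\lambda+6)\beta-v_1}{2},\qquad\gamma=\frac{v_2-\alpha+3\lambda\beta}{3}.
\]
Here $\alpha$ is an integer because $\lambda$ is odd, and $\gamma$ is an integer because $\alpha\equiv v_1\equiv v_2\pmod3$. Both tend to infinity with $\beta$. We fix $\beta$ so that $\alpha\ge1$ and $\beta,\gamma\ge2J\ell$. By construction, $V$ has weight $-v$.

Let $N=J\ell+|V|$. The word to be read is
\[
b_1b_2b_3\cdots=U_0\,V\,U_1\,V\,U_2\,V\cdots .
\]
It contains the factor $1^\mu$ if and only if the machine halts. In that case let $t_*$ be the position where this factor begins, which lies in $U_{k_*}$. Otherwise let $t_*=\infty$.

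For $J\ell<t\le N$, let $P(t)$ be $v$ plus the weights of the first $t-J\ell$ digits of $V$. Let $\eta_j$ be the maximum of $P_j(t)$, and let $T_j$ be the set of $t$ where it is attained. At the end of the first part of $V$ we have $P_1=(3\lambda+6)\beta$, and at the end of the second part $P=(0,3\gamma)$. In the third part, $P_1\le0$ and $P_2<3\gamma$. Hence
\begin{equation}\label{eqPeak}
\eta_j\ge6J\ell\ge100,\qquad\emptyset\ne T_j\subseteq(J\ell,\,N-4\gamma]\qquad(j=1,2).
\end{equation}
Let $y(t)$ be $(-\eta_1-9n,-\eta_2)$ plus the weights of $b_1,\dots,b_t$. Call $t$ a \emph{$j$-signal} if $t=kN+t'$ for some $k\ge0$ and $t'\in T_j$ with $z_j(k+1)=1$.

\begin{lemma}\label{lemTest}
Let $0\le t<t_*$ and $j\in\{1,2\}$. Then $y_j(t)\le0$, with equality if and only if $t$ is a $j$-signal. If $t$ lies in some $U_k$, then $y_j(t)\le-5$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemWeight} and induction, $y_j(kN)=-\eta_j-9n_j(k)$ for $k\le k_*$. Each digit adds at most $3$, so within $U_k$ we have $y_j\le-\eta_j+3J\ell\le-5$. For $k<k_*$ and $J\ell<t'\le N$,
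\[
y_j(kN+t')=(P_j(t')-\eta_j)-9n_j(k+1).
\]
Both terms are at most $0$. They both vanish exactly when $t'\in T_j$ and $n_j(k+1)=0$.
\end{proof}

\subsection{The parameters}

Put $\theta_1=1-2^{-\mu}$, $\theta_2=2-2^{1-\lambda}$, and
\begin{align*}
\varepsilon&=(B-1)\,2^{t_0}\rho\,\Bigl(\rho^5-2^{-N}\sum_{(g',g)\in\mathcal E}\rho^{\,s_g-s_{g'}}\Bigr),\\
\varphi_j&=\sigma_j\,(B-1)\,2^{-N}\Bigl(\sum_{i<J}w_{j,i}\,\rho^{\,i+1}\Bigr)\Big/\sum_{t\in T_j}2^{-t}.
\end{align*}
We check that these numbers form a program. We have $2^{-N}\rho^{-J}\le2^{-4\gamma}\le\rho^8$ and $|\mathcal E|\le G^2\le\rho^{-1}$. So the term subtracted from $\rho^5$ is at most $\rho^7$. Since $\rho\le(B-1)2^{t_0}\rho\le1$, we get
\[
\rho^6/2\le\varepsilon\le\rho^5<1/100 .
\]
Next, $\sigma_jw_{j,0}=1$ and $|w_{j,i}|\le1$, so $\sigma_j\sum_iw_{j,i}\rho^{i+1}$ lies strictly between $0$ and $2\rho$. By \eqref{eqPeak}, $0<\varphi_j\le2B\rho\,2^{-4\gamma}\le\rho^8\le\varepsilon/2$, as required.

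Let $m_t=[\,b_t\text{ is marked}\,]$, with one exception: in the halting gate we always use the marks that it has when it does not fire. The exception affects no $t<t_*$. Put
\[
\kappa_t=-\varepsilon m_t+\varphi_1[\,t\text{ is a $1$-signal}\,]-\varphi_2[\,t\text{ is a $2$-signal}\,],
\qquad
x_0=\sum_{t\ge1}(b_t-\kappa_t)2^{-t}.
\]
This definition of $x_0$ refers to the whole computation. The key point is that the dependence cancels.

\begin{lemma}\label{lemCancel}
The number $x_0$ is rational, does not depend on $n\ge1$, and can be computed from the machine.
\end{lemma}

\begin{proof}
Write $\omega_{k,i}=(B-1)2^{-kN}\rho^{\,i+1}$. Cell $i$ of $U_k$ ends at position $kN+(i+1)\ell$. So
\[
\sum_{t}b_t2^{-t}=Q+\sum_{k\ge0}\sum_{i<J}E_i(k)\,\omega_{k,i},
\]
where $Q$ collects the constant parts of the cells and the copies of $V$. It is a geometric series of ratio $2^{-N}$, whose first term is a rational number computable from the machine.

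Now consider $\sum_t\kappa_t2^{-t}$. The marks in the halting gate and in $V$ are periodic, and they contribute another such series $Q'$. Every other mark is at a position $t=kN+s_f\ell+t_0$ with $f\in F_k$, and contributes
\[
-\varepsilon2^{-t}=-\omega_{k,\,s_f+5}+\sum_{(g',g)\in\mathcal E}\omega_{k+1,\,s_f+s_g-s_{g'}} .
\]
The $j$-signals in the copy of $V$ after $U_k$ contribute
\[
z_j(k+1)\,\sigma_j\varphi_j\,2^{-kN}\sum_{t\in T_j}2^{-t}=\sum_{i<J}w_{j,i}\,z_j(k+1)\,\omega_{k+1,i}.
\]
All the series converge absolutely. Comparing with \eqref{eqLoad}, these contributions cancel the last term of $E_i(k)$ for every $k$, and the terms $H_i(k)$ and $w_{j,i}z_j(k)$ for every $k\ge1$. Since $z(0)=(0,1)$, what is left is
\[
x_0=Q-Q'+\sum_{i<J}\Bigl(\frac{c_i}{1-2^{-N}}+H_i(0)+w_{2,i}\Bigr)\omega_{0,i}.\qedhere
\]
\end{proof}

\subsection{The orbit}

For $t\ge0$ let
\[
R_t=\sum_{s\ge1}b_{t+s}2^{-s},\qquad r_t=\sum_{s\ge1}(b_{t+s}-\kappa_{t+s})2^{-s}.
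\]
Then $r_0=x_0$ and
\begin{equation}\label{eqRec}
r_t=2r_{t-1}-b_t+\kappa_t\quad(t\ge1),\qquad|r_t-R_t|\le2\varepsilon\le2\rho^5\quad(t\ge0).
\end{equation}

Every cell and every block has length at most $\ell$ and contains both digits. So every factor of length $2\ell$ contains both digits, and $\rho^2\le R_t\le1-\rho^2$ for all $t$. Since $2^\mu R_t$ is an integer plus $R_{t+\mu}$, the distance from $R_t$ to any multiple of $2^{-\mu}$ is at least $\rho^3>2\rho^5$. Therefore $r_t$ lies strictly between the same two consecutive multiples of $2^{-\mu}$ as $R_t$. In particular $0<r_t<1$, and for $t\ge1$
\begin{equation}\label{eqDigits}
\begin{aligned}
2r_{t-1}>1&\iff b_t=1,\\
2r_{t-1}>\theta_2&\iff b_t\text{ is marked},\\
r_{t-1}>\theta_1&\iff b_t\cdots b_{t+\mu-1}=1^\mu .
\end{aligned}
\end{equation}

We claim that the orbit passes through $(r_t,y(t))$ for every $t<t_*$. It starts at $(r_0,y(0))$. Suppose that it is at $(r_{t-1},y(t-1))$, with $t<t_*$. By \eqref{eqDigits}, the next step is (I). Since $y_1(t-1),y_2(t-1)\le0$, both coordinates become negative and there is no correction. So the first coordinate becomes $2r_{t-1}\in(0,2)$.
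\begin{itemize}
\item If $b_t=0$, the last two coordinates are now $y(t)$. They are negative, so $t$ is not a signal by Lemma~\ref{lemTest}, and $\kappa_t=0$. By \eqref{eqRec} we are at $(r_t,y(t))$.
\item If $b_t=1$, then by \eqref{eqDigits} the next step is (III) if $m_t=1$, and (II) otherwise. It brings the last two coordinates to $y(t)$. By Lemma~\ref{lemTest}, the correction by $\sigma_j\varphi_j$ occurs exactly when $t$ is a $j$-signal. So the first coordinate becomes $2r_{t-1}-1+\kappa_t=r_t$.
\end{itemize}
This proves the claim. All the points met so far satisfy $0<x<2$ and $y_1,y_2\le0$. If the machine does not halt, they form the whole orbit, which gives (1).

If the machine halts, the orbit reaches $(r_{t_*-1},y(t_*-1))$. Here $\theta_1<r_{t_*-1}<1$ by \eqref{eqDigits}. Position $t_*-1$ is the first digit of the halting gate in $U_{k_*}$, so both coordinates of $y(t_*-1)$ are at most $-5$. The next step is therefore (II), with no correction, and it leads to a point with $x<0$ and $y_1,y_2<0$. This gives (2).

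Finally, $\pi$, $\eta_1$ and $\eta_2$ were computed from the machine alone, and so was $x_0$, by Lemma~\ref{lemCancel}. \qed

\end{document}
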